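# Exact Safe Exponents of Multiplicative Algorithms for Quadratic Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative algorithms for quadratic Nonnegative Matrix Factorization (NMF) multiply each entry by a ratio of gradient parts raised to a constant exponent. Yang and Oja derived exponents that guarantee descent. Here we ask how large the exponent can be. First, we give the exact answer for both quadratic forms and for all α-, β-, γ-, and Rényi divergences. For the squared Euclidean distance, the update is monotone on all inputs if and only if the exponent is at most $(\sqrt5-1)/4$. For the β- and γ-divergences, the answer extends to symmetric tensors of every order. Second, we show that the published update for the dual I-divergence is not monotone for any constant step, and we give a monotone replacement. Third, for Euclidean projective NMF of rank at most $r$, the supremum of the monotone exponents is $1/3+\Theta(1/\log r)$. Thus the known cube root can be improved at every fixed rank, but not uniformly in the rank.**

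***Index Terms*—multiplicative update, nonnegative matrix factorization, quadratic factorization, divergence, monotonicity.**

## I. Introduction

Multiplicative updates have been a standard tool for Nonnegative Matrix Factorization (NMF) since the work of Lee and Seung [1]. The gradient is split as $\nabla^+-\nabla^-$, and each variable is multiplied by $(\nabla^-/\nabla^+)^\eta$. The exponent $\eta$ acts as a step size. We call it *safe* if the update never increases the objective.

Yang and Oja [2], [3], [4] obtained safe exponents for quadratic NMF, where a factorizing matrix occurs twice. For the squared Euclidean distance their exponent is $1/4$. They bound the negative quadratic term by a logarithm, a device due to Sha et al. [5] that also underlies the signomial algorithms of Lange and Zhou [6]. When that term is concave, a tangent bound gives $1/3$ instead. This covers projective NMF [2] and symmetric NMF with positive semidefinite input; see also [7], [8]. Larger exponents are used in practice, either adaptively [9] or as a fixed square root [10].

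More is known for linear factorizations. Cao et al. [11] and Févotte and Idier [12] showed that one may step past the minimum of an auxiliary function and still descend. Badeau et al. [13] studied how local stability depends on the exponent. Recent work extends majorization to broad classes of tensor models [14], [15].

These results leave open where descent actually ends in the quadratic case. The exponents in [2] are described there as the largest that the method provides, and to our knowledge the true limits have not been determined. Stepping past the minimum does not settle the matter. For the Euclidean distance, a multiplier $u$ changes the logarithmic auxiliary function by a positive multiple of $(u^4-1)/4-u^{1/\eta}\ln u$. This is positive for large $u$ whenever $\eta>1/4$.

We determine the exact limits. Section II states them. Section III proves descent, using a Hölder inequality that couples the multipliers of the variables in one monomial. Section IV constructs ascent examples for every larger exponent, and Section V transfers both directions to the non-separable divergences. Sections VI and VII treat the dual I-divergence and projective NMF. Section VIII concludes.

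## II. Quadratic NMF and Safe Exponents

Let $\mathbf W$ have $r$ columns and let $\mathbf Y\ge0$ be fixed. Following [2], we consider the asymmetric form (AQNMF) $\widehat{\mathbf X}=\mathbf{WW}^T\mathbf Y$ and the symmetric form (SQNMF) $\widehat{\mathbf X}=\mathbf{WYW}^T$. Both give Symmetric NMF (SNMF) when $\mathbf Y=\mathbf I$. We also consider the symmetric tensor factorization $\widehat{\mathbf X}=\sum_k\mathbf w_k^{\otimes m}$, where the $\mathbf w_k$ are the columns of $\mathbf W$.

In all these models, each entry $\widehat X_e$ is a homogeneous polynomial of degree $m\ge2$, with nonnegative coefficients, in the entries $w_i$ of $\mathbf W$. We assume that none of these polynomials is zero and that every variable occurs. The input $\mathbf X$ and the current estimate $\mathbf W$ are entrywise positive.

Define
$$\phi_\tau(z)=\frac{z^\tau-1}{\tau},\qquad \phi_0(z)=\ln z .$$
This function is nondecreasing in $\tau$. If each $\widehat X_e$ is multiplied by $z_e$, the α- and β-divergences of [2] change by a fixed positive multiple of
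$$\Delta=\Delta_P-\Delta_N,\qquad \Delta_P=\sum_eP_e\phi_p(z_e),\quad \Delta_N=\sum_eN_e\phi_q(z_e).\tag{1}$$
The exponents $p>q$ and the weights are given in Table I. In this convention, $\beta=1,0,-1$ give the squared Euclidean distance, the I-divergence, and the Itakura-Saito divergence.

**TABLE I. Exponents and weights in (1).**

| Divergence | $p$ | $q$ | $P_e$ | $N_e$ |
|---|---|---|---|---|
| $\beta\in\mathbb R$ | $1+\beta$ | $\beta$ | $\widehat X_e^{1+\beta}$ | $X_e\widehat X_e^{\beta}$ |
| $\alpha>0$ | $1$ | $1-\alpha$ | $\widehat X_e$ | $X_e^\alpha\widehat X_e^{1-\alpha}$ |
| $\alpha<0$ | $1-\alpha$ | $1$ | $X_e^\alpha\widehat X_e^{1-\alpha}$ | $\widehat X_e$ |

The γ-divergence uses the row $\beta=\gamma$, and the Rényi divergence of order $\rho>0$ uses the row $\alpha=\rho$. These non-separable divergences change by
$$\frac1p\ln\Big(1+\frac{p\,\Delta_P}{\sum_eP_e}\Big)-\frac1q\ln\Big(1+\frac{q\,\Delta_N}{\sum_eN_e}\Big),\tag{2}$$
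with limits taken when $p=0$ or $q=0$.

The update rules (27)–(28) of [2] can be written as
$$w_i^{\rm new}=w_iu_i,\qquad u_i=\Big(\theta\,\frac{\nabla_i^-}{\nabla_i^+}\Big)^{\eta},\tag{3}$$
where
$$\nabla_i^+=\sum_eP_e\frac{\partial\ln\widehat X_e}{\partial w_i},\qquad \nabla_i^-=\sum_eN_e\frac{\partial\ln\widehat X_e}{\partial w_i}.$$
Here $\theta=1$ for separable divergences and $\theta=\sum P_e/\sum N_e$ otherwise. For $\alpha<0$ we have inverted the ratio of [2], so that $\eta$ is always positive. The exponent is *safe* for a model and a divergence if (3) increases the divergence for no choice of dimensions, data, and current estimate.

Throughout we write
$$s=\frac1\eta,\qquad a=\max\{p,1\},\qquad b=\min\{q,1\}.$$
When $b>0$, define $\kappa=\kappa(s)$ by
$$\frac1\kappa=\frac1b+\frac{m-1}{s}.\tag{4}$$
Then $s+\kappa(s)$ increases from $0$ to $\infty$. Let
$$s_m=\begin{cases}\text{the solution of } s+\kappa(s)=ma, & b>0,\\ m\max\{a,-b\}, & b\le0.\end{cases}\tag{5}$$
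In particular, $s_2=a-b+\sqrt{a^2+b^2}$ when $b>0$.

**Theorem 1:**

1. For AQNMF and SQNMF, $\eta$ is safe if and only if $1/\eta\ge s^*$, where $s^*$ is given in Table II.
2. For symmetric tensor factorization of order $m\ge2$ with a β- or γ-divergence, $\eta$ is safe if and only if $1/\eta\ge s_m$. Every larger exponent fails already for $r=2$ and a symmetric input. This includes SNMF.

**TABLE II. Reciprocal exponents for quadratic NMF.**

| Divergence | Range | $1/\eta$ in [2] | Exact threshold $s^*$ |
|---|---|---|---|
| β, or γ with $\beta=\gamma$ | $\beta\ge1$ | $2+2\beta$ | $\beta+\sqrt{1+(1+\beta)^2}$ |
| | $0\le\beta\le1$ | $2+2\beta$ | $1+\sqrt{\beta^2+(1+\beta)^2}$ |
| | $\beta\le0$ | $2-2\beta$ | $2\max\{1,-\beta\}$ |
| α, or Rényi with $\alpha=\rho$ | $\alpha\ge1$ | $2\alpha$ | $2\max\{1,\alpha-1\}$ |
| | $0<\alpha<1$, SQNMF | $2$ | $\alpha+\sqrt{1+(1-\alpha)^2}$ |
| | $0<\alpha<1$, AQNMF | $2$ | $\max\big\{2\alpha,\ \alpha-\frac12+\sqrt{\frac14+(1-\alpha)^2}\big\}$ |
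| α | $\alpha<0$ | $2-2\alpha$ | $-\alpha+\sqrt{1+(1-\alpha)^2}$ |

All thresholds equal $s_2$ except the one marked AQNMF. The exponent of [2] is optimal for the I- and Kullback-Leibler divergences, and it is strictly improved in every other case. For example:

- For the Euclidean distance, $1/4$ becomes $(\sqrt5-1)/4\approx0.309$. For tensors of order $m$ the limit is $2/(m+\sqrt{9m^2-8m})$.
- For the Itakura-Saito divergence, $1/4$ becomes $1/2$.
- For the Hellinger distance ($\alpha=1/2$), $1/2$ becomes $(\sqrt5-1)/2$ in SQNMF and $1$ in AQNMF.

## III. Descent for Separable Divergences

### A. Two inequalities

The first inequality is the descent condition in one variable. It is proved in Appendix A.

**Lemma 2:** Let $a>0$ and $b<a$. Suppose that $\sigma\ge a-b$ if $b\ge0$, and that $\sigma\ge\max\{a,-b\}$ if $b<0$. Then $\phi_a(z)\le z^\sigma\phi_b(z)$ for all $z>0$. The inequality is strict for $z\ne1$ unless $\sigma=a=-b$.

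The second inequality replaces the logarithmic bound. The use of Hölder's inequality to prove monotonicity of a multiplicative map goes back at least to Baum and Eagon [16]. For a tuple $I=(i_1,\dots,i_m)$, write $u_I=u_{i_1}\cdots u_{i_m}$. For a positive probability vector $\pi$, write $\|u\|_\sigma=(\sum_i\pi_iu_i^\sigma)^{1/\sigma}$.

**Lemma 3:** Let $b,s>0$ and $u_i>0$. Let $\nu$ be a nonnegative measure on $m$-tuples, each of whose marginals is $(\pi_iu_i^s)_i$. Define $t>0$ by $t^{s+mb}=\sum_I\nu_Iu_I^b$. Then
$$\|u\|_\sigma\le t\quad(0<\sigma\le s+\kappa),\qquad \sum_I\nu_I\phi_b(u_I)\ge t^s\phi_b(t^m).\tag{6}$$
The last inequality is strict unless $u$ is constant, in which case $u_i=t$.

*Proof:* We have
$$u_{i_1}^\kappa=(u_I^b)^{\kappa/b}\prod_{j=2}^m(u_{i_j}^{-s})^{\kappa/s},$$
and the outer exponents sum to one by (4). The marginal condition gives $\sum_I\nu_Iu_{i_j}^{-s}=1$ for each $j$. Hölder's inequality therefore yields
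$$\sum_i\pi_iu_i^{s+\kappa}=\sum_I\nu_Iu_{i_1}^\kappa\le t^{(s+mb)\kappa/b}=t^{s+\kappa}.$$
The first claim follows because power means increase with their order. The second follows from
$$\sum_I\nu_I\phi_b(u_I)=\frac{t^{s+mb}-\|u\|_s^s}{b}$$
and $\|u\|_s\le\|u\|_{s+\kappa}\le t$. The first of these two inequalities is strict for nonconstant $u$. ■

### B. The general descent theorem

**Theorem 4:** Consider any polynomial model as in Section II, any $p>q$, and any positive weights $P_e,N_e$. If $s\ge s_m$, then (3) with $\theta=1$ gives $\Delta\le0$. Moreover, $\Delta<0$ whenever the estimate changes, except possibly when $s=ma=-mb$.

*Proof:*

*Step 1: Passing to monomials.* Scale all weights by one constant so that $\sum_eP_e=1$. Write $\widehat X_e=\sum_Ic_{eI}w_I$, with $c_{eI}\ge0$ invariant under permutations of $I$. Put
$$\lambda_{eI}=\frac{c_{eI}w_I}{\widehat X_e},\qquad \mu_I=\sum_eP_e\lambda_{eI},\qquad \nu_I=\sum_eN_e\lambda_{eI}.$$
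Then $z_e=\sum_I\lambda_{eI}u_I$ is a convex combination. Each marginal of $\mu$ is the probability vector $\pi_i=w_i\nabla_i^+/m$. Each marginal of $\nu$ is $w_i\nabla_i^-/m=\pi_iu_i^s$.

The function $\phi_a\ge\phi_p$ is convex, and $\phi_b\le\phi_q$ is concave. Jensen's inequality and the arithmetic-geometric mean (AM-GM) inequality give
$$\Delta_P\le\sum_I\mu_I\phi_a(u_I)\le\sum_i\pi_i\phi_a(u_i^m),\qquad \Delta_N\ge\sum_I\nu_I\phi_b(u_I).\tag{7}$$

*Step 2: The case $b\le0$.* Here AM-GM gives $\phi_b(u_I)\ge\frac1m\sum_j\phi_b(u_{i_j}^m)$. Hence
$$\Delta\le\sum_i\pi_i\big[\phi_a(u_i^m)-u_i^s\phi_b(u_i^m)\big].$$
Lemma 2 with $\sigma=s/m$ finishes this case. This step applies the overrelaxation idea of [11], [12].

*Step 3: The case $b>0$.* Since $ma\le s+\kappa$, Lemma 3 gives
$$\sum_i\pi_i\phi_a(u_i^m)=\phi_a(\|u\|_{ma}^m)\le\phi_a(t^m).$$
Together with (6) and (7), this yields $\Delta\le\phi_a(t^m)-t^s\phi_b(t^m)$. Because $\kappa<b$, we have $s\ge ma-\kappa>m(a-b)$, so Lemma 2 applies again. Strictness follows from the strictness statements in the two lemmas. ■

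### C. The asymmetric form with $0<\alpha<1$

**Theorem 5:** Consider AQNMF with $p=1$, $q=b=1-\alpha\in(0,1)$, $P_e=\widehat X_e$, and any positive $N_e$. If $s\ge2\alpha$ and $s+\kappa\ge1$, then $\Delta\le0$.

The two conditions together are equivalent to $s\ge s^*$ in the AQNMF row of Table II.

*Proof:* We have $\sum_e\widehat X_e=\sum_kL_kL_k'$, where $L_k=\sum_iW_{ik}$ and $L_k'=\sum_{ij}W_{ik}Y_{ij}$. Normalize as in Step 1, and put $\omega_k=L_kL'_k/\sum_e\widehat X_e$. Then
$$\frac{\pi_{ik}}{\omega_k}=\frac12\Big(\frac{W_{ik}}{L_k}+\frac{W_{ik}\sum_jY_{ij}}{L'_k}\Big).$$
Suppose the update multiplies $L_k$ by $\ell_k$ and $L'_k$ by $\ell'_k$. By AM-GM,
$$\ell_k\ell_k'\le\Big(\frac{\ell_k+\ell'_k}2\Big)^2=\Big(\sum_i\frac{\pi_{ik}}{\omega_k}u_{ik}\Big)^2.$$

Both variables of any monomial of $\mathbf{WW}^T\mathbf Y$ lie in the same column of $\mathbf W$. Lemma 3 therefore applies to the restrictions of $\pi/\omega_k$ and $\nu/\omega_k$ to column $k$, and gives a number $t_k$. Since $s+\kappa\ge1$, we obtain $\ell_k\ell'_k\le t_k^2$. As $\Delta_P=\sum_k\omega_k(\ell_k\ell'_k-1)$, it follows that
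$$\Delta\le\sum_k\omega_k\big[\phi_1(t_k^2)-t_k^s\phi_b(t_k^2)\big].$$
This is nonpositive by Lemma 2, because $s/2\ge1-b$. ■

## IV. Ascent Beyond the Thresholds

In each row of Table I, one weight array is determined by $\widehat{\mathbf X}$. The other can be given any positive values by choosing $\mathbf X$. We allow zeros in this free array and in $\mathbf W$, provided that $\widehat{\mathbf X}$, $\widehat{\mathbf X}^{\rm new}$, and $\nabla^+$ are positive. All quantities are continuous at such a point, so a strict ascent survives a perturbation to positive data.

### A. Building blocks

*The scalar example.* For $\widehat X=w^m$ at $w=1$, take $P=1$ and $N=u^s$. Then
$$\Delta=\phi_p(u^m)-u^s\phi_q(u^m),\tag{8}$$
where $u>0$ is arbitrary.

*The two-variable pattern.* Let $b>0$ and $s<s_m$. For a large $u$, put
$$v=u^{-\kappa/s},\qquad R=(m-1)u^{s+\kappa}.$$
Place $P$-weight $1$ on the monomial $w_1^m$, $P$-weight $R$ on $w_2^m$, and $N$-weight $mu^s$ on $w_1w_2^{m-1}$. Rule (3) then gives the multipliers $u$ and $v$, and (4) gives $(uv^{m-1})^b=u^\kappa$. For any $a'\ge1$,
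$$\phi_a(u^m)+R\phi_{a'}(v^m)-mu^s\phi_b(uv^{m-1})\ \ge\ \phi_a(u^m)-\Big(m-1+\frac mb\Big)u^{s+\kappa}.\tag{9}$$
The right side is positive for large $u$, because $s+\kappa<ma$. It remains to realize the left side as a limit of $\Delta$ in actual factorizations.

*Holding a column fixed.* The following lemma is proved in Appendix B.

**Lemma 6:** Consider a β-divergence, or an α-divergence with $\alpha>0$. Let $\widehat{\mathbf X}=\mathbf w^{\otimes m}+\mathbf c^{\otimes m}$, with $\mathbf w>0$, $\mathbf c\ge0$, and symmetric weights $N$. Suppose that updating only $\mathbf w$ gives $\Delta>0$. Then there is a symmetric instance with $r=2$ in which the full update makes both (1) and (2) positive.

### B. The β-divergence

Let $s<s_m$. For $\beta=0$, expression (8) is positive for large $u$. For $\beta=-1$, it is positive for small $u$.

For other $\beta$, take $\mathbf w,\mathbf c\in\mathbb R_+^2$ in Lemma 6, and put $k_i=c_i/w_i$. An entry has *type* $j$ if exactly $j$ of its indices equal $2$. The share of $\mathbf w^{\otimes m}$ in such an entry is
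$$\zeta_j=(1+k_1^{m-j}k_2^j)^{-1}.$$
Let $\bar P_j$ and $\bar N_j$ be the sums of $\zeta_jP_e$ and $\zeta_jN_e$ over the entries of type $j$. The $\bar N_j$ are free, while
$$\bar P_j=\binom mj(w_1^{m-j}w_2^j)^p\,\zeta_j^{-\beta}.$$
The multipliers $u,v$ of $w_1,w_2$ satisfy
$$u^s=\frac{\sum_j(m-j)\bar N_j}{\sum_j(m-j)\bar P_j},\qquad v^s=\frac{\sum_jj\bar N_j}{\sum_jj\bar P_j}.$$
With $z_j=1+\zeta_j(u^{m-j}v^j-1)$, we have
$$\Delta=\sum_j\frac{\bar P_j\phi_p(z_j)-\bar N_j\phi_q(z_j)}{\zeta_j}.$$
The quotient $\phi_\tau(z_j)/\zeta_j$ tends to $\phi_\tau(u^{m-j}v^j)$ as $\zeta_j\to1$, and to $\phi_1(u^{m-j}v^j)$ as $\zeta_j\to0$. In each case below we let $L\to\infty$, and $u,v$ denote the limiting multipliers.

**(Case 1) $\beta>0$.** Fix $u$ and $R$ so that (9) is positive. Set
$$w_1=1,\qquad w_2^p=R^{1/m}L^{-\beta},\qquad k_2=L.$$
Take $k_1=0$ if $\beta\le1$, and $k_1=L^{-1/2}$ if $\beta>1$. Then
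$$\bar P_j=\binom mjR^{j/m}\big(L^{-j}+k_1^{m-j}\big)^\beta.$$
Thus $\bar P_0\to1$, $\bar P_m\to R$, and all other $\bar P_j\to0$. Also $\zeta_0\to1$ and $\zeta_m\to0$. The share $\zeta_{m-1}$ equals $1$ if $\beta\le1$ and tends to $0$ if $\beta>1$. Choose $\bar N_{m-1}=mu^s$ and all other $\bar N_j=0$. Then $\Delta$ tends to the left side of (9) with $a'=1$.

**(Case 2) $-1<\beta<0$, so that $s<m$.** Set
$$k_1=L,\qquad k_2=0,\qquad w_1^p=L^{-\beta},\qquad w_2=w_1^{1-m}.$$
Then $\zeta_0\to0$ and $\zeta_j=1$ for $j\ge1$. Moreover $\bar P_0\to1$, $\bar P_1=m$, and $\bar P_j\to0$ for $j\ge2$. Choose $\bar N_1=T$ and all other $\bar N_j=0$. In the limit, $u^s=(m-1)T/m^2$ and $v^s=T/m$. Since $\phi_p\ge-1/p$ and $\phi_\beta\le1/|\beta|$,
$$\lim\Delta\ge u^m-1-\frac mp-\frac T{|\beta|}.$$
This is positive for large $T$.

**(Case 3) $\beta<-1$, so that $s<-m\beta$.** Set $w_1=L$, $k_1=1/L$, and $k_2=L^m$. Then $\zeta_0\to1$, $\bar P_0\to0$, and $\zeta_j\to0$ for $j\ge1$.

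As $w_2$ varies, the sum $\sum_{0<j<m}(m-j)\bar P_j$ takes every positive value. Choose $w_2$ so that it equals $m$. Put $\bar N_0=u^s$ and $\bar N_j=0$ for $0<j<m$, and choose $\bar N_m$ so that the multiplier of $w_2$ is exactly $1$. The entry of type $m$ is then unchanged, and the mixed types have total $\bar P$-weight at most $m$. Hence
$$\liminf\Delta\ge-m+\frac{u^{s+m\beta}-u^s}{|\beta|}.$$
This is positive for small $u$.

By Lemma 6, every $s<s_m$ fails at rank two. For $m=2$ the examples have $\mathbf Y=\mathbf I$, so they serve for both quadratic forms.

### C. The α-divergence

Here $m=2$ and $s<s^*$.

**(Case 4) $\alpha\ge1$.** Expression (8) is positive for large $u$ if $s<2$. It is positive for small $u$ if $s<2(\alpha-1)$.

**(Case 5) $0<\alpha<1$, AQNMF.** If $s<2\alpha$, then (8) is positive for large $u$. Otherwise $s+\kappa<1$. Put $T=(u^{-s}+u^\kappa)^{-1}$ and
$$\mathbf Y=\mathbf I,\qquad \mathbf W=\begin{pmatrix}Tu^{-s}\\ Tu^\kappa\end{pmatrix},\qquad \mathbf N=\begin{pmatrix}0&T\\T&0\end{pmatrix}.$$
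The entries of $\mathbf W$ sum to one, and their multipliers are $u$ and $v=u^{-\kappa/s}$. Since $T(uv)^b=Tu^\kappa\le1$,
$$\Delta\ge(Tu^{1-s})^2-1-2/b.$$
This tends to infinity with $u$, because $Tu^{1-s}\sim u^{1-s-\kappa}$.

**(Case 6) $0<\alpha<1$, SQNMF.** Fix $u$ and $R$ so that (9) is positive, and take $\mathbf W=\mathbf I_3$. Let $\mathbf Y$ have diagonal $(1,R,M)$, with $M>0$, and all other entries $\varepsilon$. Then $\mathbf P=\mathbf Y$. Choose $N_{12}=N_{21}=u^s$, $N_{33}=M$, and all other $N_{ij}=0$. As $\varepsilon\to0$, the diagonal multipliers tend to $(u,v,1)$, and $\Delta$ tends to the left side of (9) with $a'=1$. The parameter $M$ is used in Section V.

**(Case 7) $\alpha<0$.** Now $\mathbf N=\widehat{\mathbf X}$ and $\mathbf P$ is free. With $u$ and $R$ again chosen to make (9) positive, take $\mathbf P=\operatorname{diag}(1,R)$. For SQNMF, take
$$\mathbf W=\mathbf I_2,\qquad \mathbf Y=\begin{pmatrix}\varepsilon&u^s\\u^s&\varepsilon\end{pmatrix}.$$
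For AQNMF, take $\mathbf W=(1,\varepsilon)^T$ and $\mathbf Y=\operatorname{diag}(\varepsilon,2u^s/\varepsilon)$. In both cases, $N_{11},N_{22}\to0$ and $N_{12}+N_{21}\to2u^s$ as $\varepsilon\to0$. Hence $\Delta$ tends to the left side of (9) with $a'=a$.

### D. An explicit Euclidean example

For Euclidean SNMF, the failure can be checked on a $3\times3$ matrix. Let
$$\mathbf W=\begin{pmatrix}1&0\\1&c\\0&2c\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}0&x&0\\x&0&\frac{1+5c^2}2\\0&\frac{1+5c^2}2&\frac{15c^2-1}4\end{pmatrix},$$
where $x=2u^s$ and $c^2=2(u/v)^s-2\ge1$. The update uses the entrywise ratio of $\mathbf{XW}$ to $\mathbf{WW}^T\mathbf W$. It replaces the first column by $(u,v,0)^T$ and leaves the second unchanged. The squared error changes by
$$(u^2+v^2)^2-4-4x(uv-1)-2c^2(1-v^2).$$
For $s<1+\sqrt5$ and $v=u^{-1/(s+1)}$, this is positive for large $u$. For the cube root, the values $u=10^5$ and $v=1/10$ give an increase of more than $1.6\times10^{19}$. Thus the cube-root rule is not monotone for general symmetric inputs.

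## V. The Non-Separable Case

Multiplying all $N_e$ by a constant multiplies all $u_i$, and hence all $z_e$, by a common factor. This shifts the two terms of (2) equally. The value of (2) therefore depends neither on that constant nor on $\theta$.

For descent, set $\theta=1$ and choose the constant so that $\Delta_P=0$. This is possible because $\Delta_P$ passes continuously from negative to positive values as the constant grows. Theorem 4 or 5 then gives $\Delta_N\ge0$, so (2) is nonpositive.

For ascent, Lemma 6 covers the scalar examples and Cases 1–5. In Case 6, the limit of (2) as $\varepsilon\to0$ equals $M^{-1}(\Delta+o(1))$ as $M\to\infty$, where $\Delta>0$ is the left side of (9). This completes the proof of Theorem 1. ■

## VI. The Dual I-Divergence

The remaining member of the α-family is the dual I-divergence, the limit $\alpha\to0$. Put $Q_e=\ln(X_e/\widehat X_e)$. The divergence changes by
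$$\sum_e\widehat X_e\big[z_e\ln z_e-z_e+1-Q_e(z_e-1)\big].\tag{10}$$
Rules (30)–(31) of [2] are the case $\eta=1/2$ of
$$u_i=\exp\Big(\eta\,\frac{\sum_eQ_e\,\partial\widehat X_e/\partial w_i}{\sum_e\partial\widehat X_e/\partial w_i}\Big).\tag{11}$$
We write $(x)_+=\max\{x,0\}$.

**Theorem 7:** No $\eta>0$ makes (11) monotone, even for SNMF of rank one with a $2\times2$ input. In contrast, rule (3) with $\theta=1$, $\eta\le(\sqrt5-1)/4$, and
$$P_e=\widehat X_e\big(2+(-Q_e)_+\big),\qquad N_e=\widehat X_e\big(2+(Q_e)_+\big)$$
is monotone for both quadratic forms.

*Proof:* Take
$$\mathbf W=\begin{pmatrix}1\\1\end{pmatrix},\qquad \mathbf Q=\begin{pmatrix}2-T&T\\T&-T\end{pmatrix}.$$
For every $T$, rule (11) gives $\mathbf W^{\rm new}=(u,1)^T$ with $u=e^\eta$. Expression (10) equals
$$(2\eta-3)u^2+2(\eta-1)u+5+T(u-1)^2,$$
which is positive for large $T$. For $\eta=1/2$, the value $T=6$ suffices.

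For the second claim, use $z\ln z-z+1\le(z-1)^2=2\phi_2(z)-2\phi_1(z)$ and $\phi_1\le\phi_2$. These bound (10) by (1) with $(p,q)=(2,1)$ and the stated weights, so Theorem 4 applies. ■

With these weights, $\nabla^+-\nabla^-$ is the gradient of the dual I-divergence. The positive fixed points of the new rule are therefore exactly the positive stationary points.

## VII. Projective Factorizations

Projective NMF (PNMF) is AQNMF with $\mathbf Y=\mathbf X$. The input now enters both weight arrays, so the examples of Section IV do not apply. We consider the Euclidean objective $\mathcal J=\|\mathbf X-\mathbf{WW}^T\mathbf X\|^2$, where all matrix norms are Frobenius norms. With $\mathbf A=\mathbf{XX}^T$, the multipliers satisfy
$$u_{ik}^s=\frac{2(\mathbf{AW})_{ik}}{(\mathbf{WW}^T\mathbf{AW}+\mathbf{AWW}^T\mathbf W)_{ik}}.\tag{12}$$
Monotonicity for $s=3$ was shown in [2].

**Theorem 8:** Consider Euclidean PNMF with at most $r$ columns, where $r\ge2$.

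1. The exponent $1/s$ is safe if $s\ge3-1/(7+2\log_2r)$.
2. It is not safe if $s<\max\{2,\ 3-C/\ln r\}$, where $C$ is an absolute constant.

Hence the supremum of the safe exponents is $1/3+\Theta(1/\log r)$.

### A. Descent at a fixed rank

*Proof of part 1:* Write $\mathbf W'$ for the new estimate, $\mathbf H=\mathbf W^T\mathbf X$, and $\mathbf H'=\mathbf W'^T\mathbf X$. Then $\mathcal J=\|\mathbf X\|^2-2\|\mathbf H\|^2+\|\mathbf{WH}\|^2$. Put
$$\pi_{ik}=\frac{W_{ik}}4\,\frac{\partial\|\mathbf{WW}^T\mathbf X\|^2}{\partial W_{ik}}.$$
We have $\sum\pi_{ik}=\|\mathbf{WH}\|^2$ and $W_{ik}(\mathbf{AW})_{ik}=\pi_{ik}u_{ik}^s$. Therefore
$$\|\mathbf H'\|^2-\|\mathbf H\|^2=2\sum_{ik}\pi_{ik}u_{ik}^s(u_{ik}-1)+\|\mathbf H'-\mathbf H\|^2.\tag{13}$$

*Step 1: Separating the large multipliers.* Let $T=16r^2$ and $g(u)=\min\{u^4,8Tu^3\}$. For positive $u_1,\dots,u_4$,
$$u_1u_3\big[u_2u_4-(u_2-T)_+(u_4-T)_+\big]\le\frac14\sum_{j=1}^4g(u_j).$$
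If $u_{\max}=\max_ju_j\le8T$, this follows from AM-GM. Otherwise the left side is at most $u_1u_3T(u_2+u_4)\le2Tu_{\max}^3=g(u_{\max})/4$.

Apply this inequality to each term of
$$\|\mathbf W'\mathbf H'\|^2=\sum_{i,j,j',k,l}W'_{ik}W'_{jk}W'_{il}W'_{j'l}A_{jj'}.$$
With $E_{ik}=W_{ik}(u_{ik}-T)_+$, the result is
$$\|\mathbf W'\mathbf H'\|^2\le\sum_{ik}\pi_{ik}g(u_{ik})+\|\mathbf W'\mathbf E^T\mathbf X\|^2.\tag{14}$$

*Step 2: Bounding the remainder.* The denominator of (12) is at least $(\mathbf{AW})_{ik}\|\mathbf w_k\|^2$, so $u_{ik}^s\le2/\|\mathbf w_k\|^2$. If column $k$ of $\mathbf E$ is nonzero, then $s\ge5/2$ gives
$$\|\mathbf w_k'\|^2\le2\big(\max_iu_{ik}\big)^{2-s}\le2T^{-1/2}=\frac1{2r}.$$
Only these columns of $\mathbf W'$ occur in $\mathbf W'\mathbf E^T$. Hence $\|\mathbf W'\mathbf E^T\mathbf X\|^2\le\frac12\|\mathbf E^T\mathbf X\|^2$.

Let $F_{ik}=W_{ik}(1-u_{ik})_+$. Then $0\le\mathbf E\le\mathbf W'-\mathbf W+\mathbf F$ entrywise. AM-GM gives
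$$\|\mathbf F^T\mathbf X\|^2\le\sum_{ik}W_{ik}(\mathbf{AW})_{ik}(1-u_{ik})_+^2\le\sum_{ik}\pi_{ik}(1-u_{ik})_+^2.$$
Consequently
$$\|\mathbf W'\mathbf E^T\mathbf X\|^2\le\|\mathbf H'-\mathbf H\|^2+\sum_{ik}\pi_{ik}(1-u_{ik})_+^2.\tag{15}$$

*Step 3: Combining the bounds.* By (13)–(15), the change in $\mathcal J$ is at most $\sum\pi_{ik}h(u_{ik})$, where
$$h(u)=g(u)-1-4u^s(u-1)+(1-u)_+^2.$$
For $u\le2$, the inequality $u^s(u-1)\ge u^2(u-1)$ gives $h(u)\le(u-1)^2u(u-2)\le0$.

For $u\ge2$ we claim that $g(u)\le2u^{s+1}$. This is clear if $s\ge3$. If $s<3$, then $g(u)\le(8T)^{3-s}u^{s+1}$, and $(8T)^{3-s}\le2$ by the assumption on $s$. Since $2u^{s+1}\le4u^s(u-1)$, we again have $h(u)\le0$. ■

### B. Ascent from projective planes

*Proof of part 2:* For $s<2$, take $X=1$ and a small scalar $w$. The new value $w^{1-2/s}$ is large, so $(1-w^2)^2$ increases. Now let $2\le s<3$.

*Step 1: A positive definite SNMF example.* Put $u=32^{1/(3-s)}$, $x=8(u^s-1)$, and $c=x+4$. Let
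$$\mathbf V=\begin{pmatrix}2&0\\2&c\end{pmatrix},\qquad \mathbf S=\begin{pmatrix}4&c\\c&4+c^2\end{pmatrix},\qquad \mathbf K=\mathbf S-\mathbf I .$$
The matrix $\mathbf K$ is positive definite and has a nonnegative Cholesky factor.

The SNMF update for $\|\mathbf S-\mathbf{VV}^T\|^2$ multiplies $V_{11}$ by $u$ and leaves $V_{22}$ unchanged. It multiplies $V_{21}$ by $v$, where $v^s=1+x/(8+c^2)$, so that $1\le v\le2$. The objective increases by at least
$$16(u^2-1)^2-16x(uv-1)\ge9u^4-256u^{s+1}=u^4.\tag{16}$$

*Step 2: Embedding the example in PNMF.* Let $\mathbf B$ be the incidence matrix of a projective plane of prime order $d-1$. It has size $n=d^2-d+1$, all its row and column sums equal $d$, and $\mathbf{BB}^T=(d-1)\mathbf I+\mathbf J$, where $\mathbf J$ is the all-ones matrix. Set
$$\mathbf W=\frac1d\,\mathbf V\otimes\mathbf B,\qquad \mathbf A=\frac1n\,\mathbf I_2\otimes\mathbf J+\frac dn\,\mathbf K\otimes\mathbf I_n.$$
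Both summands of $\mathbf A$ have nonnegative factors, so $\mathbf A=\mathbf{XX}^T$ for some $\mathbf X\ge0$. Direct multiplication gives
$$n\,\mathbf{AW}=\mathbf V\otimes\mathbf J+\mathbf{KV}\otimes\mathbf B,$$
and $n$ times the denominator matrix of (12) equals
$$2\,\mathbf{VV}^T\mathbf V\otimes\mathbf J+d^{-2}(\mathbf{VV}^T\mathbf{KV}+\mathbf{KVV}^T\mathbf V)\otimes\mathbf{BB}^T\mathbf B.$$
This matrix is positive. On the support of $\mathbf B$, the matrix $\mathbf{BB}^T\mathbf B=(d-1)\mathbf B+d\mathbf J$ has the constant value $2d-1$.

Put $\delta=(2d-1)/d^2$. The update thus preserves the form $\mathbf V\otimes\mathbf B/d$, and acts on $\mathbf V$ through the entrywise ratio
$$\frac{2\,\mathbf{SV}}{2\,\mathbf{VV}^T\mathbf V+\delta(\mathbf{VV}^T\mathbf{KV}+\mathbf{KVV}^T\mathbf V)}.\tag{17}$$
Taking inner products of the two matrices above with $\mathbf W$ shows that, for every $\mathbf V$,
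$$\mathcal J=\|\mathbf S-\mathbf{VV}^T\|^2+\delta\operatorname{tr}(\mathbf V^T\mathbf V\,\mathbf V^T\mathbf{KV})+\text{constant}.\tag{18}$$
At $\delta=0$, (17) and (18) are the update and objective of Step 1.

*Step 3: Bounding the rank.* The entries of $\mathbf V$, $\mathbf S$, and $\mathbf K$ are bounded by a fixed power of $u\ge32$, and the denominators in (17) are at least $1$. Hence the multipliers differ from their values at $\delta=0$ by at most $\delta u^{C_1}$. Since (18) is a polynomial of fixed degree, its increase differs from that of Step 1 by at most $\delta u^{C_2}$. The constants $C_1,C_2$ do not depend on $s\in[2,3)$.

As $\delta<2/d$, (16) gives ascent whenever $d\ge2u^{C_2}$. By Bertrand's postulate, such a plane exists with
$$2n\le u^{C_3}=\exp\big(C/(3-s)\big),$$
where $C_3$ is absolute and $C=C_3\ln32$. The matrix $\mathbf W$ has $2n$ columns, and $2n\le r$ when $s<3-C/\ln r$. A small perturbation makes $\mathbf X$ and $\mathbf W$ positive. ■

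Step 1 also shows that the known exponent $1/3$ is optimal for SNMF with positive semidefinite input.

## VIII. Discussion

We have determined the largest safe exponent for every divergence in the quadratic NMF table of Yang and Oja, separately for the two quadratic forms. The irrational thresholds come from the two variables of one monomial moving in opposite directions at different rates. Lemma 3 limits this effect, and the pattern (9) shows that the limit is reached.

The results concern one-step descent in the worst case. Examples near the thresholds are very badly scaled, so adaptive schemes such as [9] may well accept larger exponents on ordinary data. We have not measured running times, and we make no claim about convergence of the iterates. The exception to strict descent in Theorem 4 does occur: for $\alpha=2$ and $\eta=1/2$, the scalar iteration is $w\mapsto X/w$, which has period two. Any smaller exponent restores strict descent.

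For PNMF, the sharp constant in the $1/\log r$ term remains open, as do the exact thresholds for other divergences.

## Appendix A: Proof of Lemma 2

Let $\ell=\ln z\ne0$. Then
$$\phi_a(z)=\int_0^1\ell\,e^{\ell ax}\,dx,\qquad z^\sigma\phi_b(z)=\int_0^1\ell\,e^{\ell(\sigma+bx)}\,dx.$$
The function $y\mapsto\ell e^{\ell y}$ is strictly increasing for either sign of $\ell$.

If $b\ge0$, then $ax<\sigma+bx$ on $[0,1)$, which proves the claim. If $b<0$, substitute $1-x$ for $x$ in the second integral. The inequality $ax\le\sigma+b(1-x)$ holds at $x=0$ and $x=1$, and hence on $[0,1]$. The two affine functions coincide only if $\sigma=a=-b$. ■

## Appendix B: Proof of Lemma 6

By continuity we may assume $\mathbf c>0$ and $N>0$. Append $M$ rows equal to $(0,1)$ to the matrix $[\mathbf w\ \ \mathbf c]$. On every tensor entry with at least one new index, set $X_e=\widehat X_e$, so that $N_e=P_e$. Then $\widehat{\mathbf X}$ and $\nabla^+$ are positive. We may take $\theta=1$, since a common factor in the multipliers does not affect (2).

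The new tensor entries have zero derivative with respect to each old $w_i$, so the multipliers of $\mathbf w$ are as before. The variables in the new rows occur only in exactly fitted entries, so their multipliers are $1$. For each $c_i$, the new entries add the same amount, of order $M^{m-1}$, to $\nabla^+$ and $\nabla^-$. Its multiplier is therefore $1+O(M^{1-m})$.

As $M\to\infty$, the tensor entries fall into three groups:

- The contribution of the old entries to (1) tends to the given positive value.
- The $O(M^{m-1})$ entries with both old and new indices have $z_e=1+O(M^{1-m})$. Each contributes $P_e(\phi_p(z_e)-\phi_q(z_e))\ge0$.
- The $M^m$ entries with only new indices have $P_e=N_e=z_e=1$.

Thus $\Delta_P$ and $\Delta_N$ stay bounded, and $\liminf(\Delta_P-\Delta_N)>0$. Both $\sum P_e$ and $\sum N_e$ equal $M^m(1+o(1))$. Expression (2) is therefore $M^{-m}(\Delta_P-\Delta_N+o(1))$, and both (1) and (2) are positive for large $M$. ■
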